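# The Loss of Decode-and-Forward on Broadcast Relay Channels with Degraded Branches and a Common Message

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends a common message to $K\ge2$ destinations, each helped by its own relay. The $K$ branches are discrete memoryless, do not interact, and are physically degraded, so every relay can decode whatever its destination can. For one branch, decode-and-forward (DF) achieves capacity. We show that this fails for two or more. Our converse covers every code whose relay transmissions are, with high probability, functions of the message. For relays without self-interference, such codes always achieve the fraction $(K+1)/(2K)$ of capacity, and this constant is best possible over finite alphabets. For two relays it is $3/4$. With self-interference, the fraction can fall below $\pi^2/(6\ln K)$. We also determine the best DF rate when the source–relay links have no self-interference and are ordered in the less noisy sense. Finally, on two degraded branches, the common rate of the Behboodi–Piantanida region can be improved by a factor approaching 2, and by no more.

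## I. Introduction

Cover and El Gamal [4] proved that DF achieves the capacity of the physically degraded relay channel. The relay of such a channel is better informed than the destination, so it costs nothing to make it decode. DF has since been developed in many directions, including multi-level relaying [5]–[7] and distributed decode–forward [8]. Forwarding undecoded signals is known to be better in some networks. In the standard example [10], the relays are too weak to decode and the destination combines their observations.

Behboodi and Piantanida [1] studied the broadcast relay channel (BRC) with two relays and two destinations. Its main motivation is the simultaneous, or compound, relay channel [3], where the source does not know which of several relay channels is present. They derived a DF region for two relays, but their capacity theorems concern a single relay shared by both destinations. The journal version [2] adds an upper bound on the common rate. Pereg and Steinberg [9] gave cut-set and partial DF bounds for compound relay channels, and showed that DF is optimal for a special degraded class with a convex set of state distributions.

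In this paper we take the most favorable case with distinct relays. There is only a common message, each destination hears only the source and its own relay, and each branch is physically degraded. In any reliable code every relay can then decode the whole message, and no node combines the signals of two relays. One might expect some refinement of the scheme of [1] to reach capacity. We show that no refinement based on decoding alone does so. Without self-interference, the worst-case ratio of the best DF rate to capacity is exactly $(K+1)/(2K)$. With self-interference, it tends to zero as $K$ grows. The examples use large alphabets. To our knowledge, even strict suboptimality of DF was not known for this class.

The converse uses auxiliary receivers, in the spirit of [14], [15], together with the less noisy order [11]. The examples use random hash channels that are nearly equivalent in this order but reveal different things about their input. Section II gives the definitions and results, and Sections III–V contain the proofs.

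## II. Problem Definitions and Main Results

### A. Problem Definition

Alphabets are finite, logarithms are in base 2, and $[K]=\{1,\dots,K\}$. The source input is $X$. Relay $b$ sends $X_b$ and observes $Z_b$, and destination $b$ observes $Y_b$. We write $X_T=(X_b)_{b\in T}$ and $\bar X=(X,X_1,\dots,X_K)$.

**Definition 1 (channel).** A *BRC with degraded branches* consists of $K$ memoryless channels
$$P(y_b,z_b|x,x_b)=P(z_b|x,x_b)\,P(y_b|x_b,z_b),\qquad b\in[K],$$
with a shared source input. It has *no self-interference* if $P(z_b|x,x_b)=P(z_b|x)$ for every $b$.

**Definition 2 (code and capacity).** A code consists of an encoder $\varphi:\mathcal W\to\mathcal X^n$, relay functions $X_{b,i}=f_{b,i}(Z_b^{i-1})$, and decoders $\psi_b:\mathcal Y_b^n\to\mathcal W$. A rate $R$ is achievable if some sequence of codes has $\liminf n^{-1}\log|\mathcal W|\ge R$ and vanishing maximum error probability at every destination. The capacity $C$ is the supremum of the achievable rates.

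The error probabilities depend only on the laws of the individual branches. Unless stated otherwise, we take the branches to be independent given the inputs. By [4], branch $b$ alone has capacity
$$C_b=\max_{p(x,x_b)}\min\{I(X;Z_b|X_b),\,I(X,X_b;Y_b)\}\ \ge\ C .$$

**Definition 3 (DF capacity).** A sequence of codes is *of DF type* if there are maps $g_b:\mathcal W\to\mathcal X_b^n$ such that
$$\max_{w}\Pr\{X_b^n\ne g_b(w)\mid W=w\}\to0\qquad\text{for every }b .$$
The supremum of the rates achievable by such sequences is denoted by $C_{\rm DF}$.

No block structure, decoding order or codebook distribution is assumed. The definition covers every scheme in which the relays transmit functions of reliably decoded indices. This includes full and partial DF [4], multi-level DF [6], [7], distributed decode–forward [8], the codes of [1], and their multi-letter extensions.

A channel $A\to V$ is *less noisy* than a channel $A\to V'$, written $V\succeq V'$, if $I(U;V)\ge I(U;V')$ for every Markov chain $U-A-(V,V')$.

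### B. Bounds on the DF Capacity

**Theorem 2.1.** Consider a BRC with degraded branches. For $t$ in a finite set, let $\lambda_t>0$ be weights with sum 1, let $p_t$ be distributions of $\bar X$, and let $\sigma_t$ be permutations of $[K]$. Write $I_t$ for mutual information under $p_t$, and put
$$r_t=\min_{k\in[K]}I_t\big(X;Z_{\sigma_t(k)}\,\big|\,X_{\sigma_t(k)},\dots,X_{\sigma_t(K)}\big).$$
Then
$$C_{\rm DF}\ge\min\Big\{\sum_t\lambda_tr_t,\ \min_b\sum_t\lambda_tI_t(X,X_b;Y_b)\Big\}.$$

*Main ideas for coding:* Each mode $t$ carries one part of the message to all relays, using the multi-level scheme of Xie and Kumar [6] in the order $\sigma_t$. Once all relays know a piece of the message, every mode helps to deliver it. The destination constraints are therefore averaged over the modes before the minimum is taken.

**Theorem 2.2.** Consider a BRC with degraded branches and a family $\mathcal T$ of nonempty subsets of $[K]$. For each $T\in\mathcal T$, let $\bar X\to\hat Z_T$ be a channel that is less noisy than $\bar X\to Z_b$ for all $b\in T$. Then
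$$C_{\rm DF}\le\max_{p(\bar x)}\min\Big\{\min_{T\in\mathcal T}I(\bar X;\hat Z_T|X_T),\ \min_bI(X,X_b;Y_b)\Big\}.$$

Take a single mode in Theorem 2.1, and take $T=\{b,\dots,K\}$ with $\hat Z_T=Z_b$ in Theorem 2.2. This gives the following formula.

**Corollary 1.** If there is no self-interference and $Z_1\succeq\dots\succeq Z_K$, then
$$C_{\rm DF}=\max_{p(\bar x)}\min_b\min\{I(X;Z_b|X_b,\dots,X_K),\ I(X,X_b;Y_b)\}.\tag{1}$$

### C. Gap Between DF and Capacity

The next two theorems are the main results.

**Theorem 2.3.** Let $K\ge2$.

(a) Every BRC with $K$ degraded branches and no self-interference satisfies
$$C_{\rm DF}\ge\frac{K+1}{2K}\,C .$$

(b) For every $\delta>0$ there is such a channel, with $Z_1\succeq\dots\succeq Z_K$, for which
$$C_{\rm DF}<\Big(\frac{K+1}{2K}+\delta\Big)C\qquad\text{and}\qquad C\ge(1-\delta)\max_bC_b .$$

**Theorem 2.4.** For every $K\ge2$ and $\delta>0$ there is a BRC with $K$ degraded branches, with self-interference, for which
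$$C_{\rm DF}<\frac{\pi^2}{6\ln K}\,C\qquad\text{and}\qquad C\ge(1-\delta)\max_bC_b .$$

*Main ideas for the separation:* Suppose that each relay must show partial knowledge of the current source input in order to be useful. If this knowledge is decoded information, a relay with a less noisy link also has the knowledge of the other relays. Little of the input is then new to it. If the knowledge consists of raw noisy observations, each relay has only its own. Binary links already show the effect, although with a small gap.

**Example 1.** Let $X=(A,A')\in\{0,1\}^2$. Both relays see $A'$ without noise. Relay 1 sees $A$ erased with probability $3/4$, and relay 2 sees $A$ flipped with probability $1/4$. A BEC($e$) is less noisy than a BSC($p$) when $e\le4p(1-p)$ [16], so $Z_1\succeq Z_2$.

Each relay sends a guess of $A'$ and a payload of $1/\eta$ bits, where $1/\eta\ge4$ is an integer. Relay 1 may abstain from guessing. Destination $b$ receives the payload with probability $\eta s_b$, and an erasure otherwise. A wrong guess gives $s_b=0$. A correct guess gives $s_1=20/17$ or $s_2=4/3$, and an abstention gives $s_1=16/17$.

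Let the source send $A'_i=A_{i-1}$, and let each relay use its previous noisy observation as its guess, abstaining after an erasure. Then $\mathbb Es_b=1$. The relays learn one bit per channel use and forward it in the next block with an erasure code. Hence $C\ge1$.

To bound (1), let $\tau=\min_a\Pr\{A'=a|X_1,X_2\}$ under a maximizing distribution. Put $R=C_{\rm DF}-H_{\rm bin}(2\eta)$, where $H_{\rm bin}$ is the binary entropy. Since $H(Y_b)\le H_{\rm bin}(2\eta)+\mathbb Es_b$, we have
$$R\le\tfrac14+\mathbb EH_{\rm bin}(\tau),\qquad R\le\tfrac43(1-\mathbb E\tau),\qquad R\le\tfrac{16}{17}+\tfrac{20}{17}\,\mathbb E(\tfrac15-\tau)^+ .$$
The tangent bounds $H_{\rm bin}(\tau)\le\log(1+2^{-s})+s\tau$ for $s=1,3$ give $H_{\rm bin}(\tau)\le0.585+\tau-2(\frac15-\tau)^+$. Together these yield $3.45R\le3.435$. Thus $C_{\rm DF}<1\le C$ for small $\eta$.

*Comparison with earlier bounds:* On the channels of Theorems 2.3(b) and 2.4, even the trivial bound $C\le\min_bC_b$ is nearly tight. The gap therefore cannot be closed by improving the upper bound of [2]. For $K=2$, the particular region of [1, Theorem 2.1] can lose more than the best DF code does. Let $R_{\rm BP}$ be the supremum of the common rates in that region.

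**Theorem 2.5.** Every BRC with two degraded branches has $R_{\rm BP}\ge C/2$. For every integer $q\ge2$ there is one without self-interference for which $C=C_{\rm DF}=\log q$ and $R_{\rm BP}\le1+\frac12\log q$.

## III. Proof of Theorem 2.1

Take $R>0$ below the claimed bound and split it as $R=\sum_tR_t$, where each $R_t$ is zero or smaller than $\lambda_tr_t$. The message is $(w_1,\dots,w_B)$, with $w_i=(w_{i,t})_t$ and $w_{i,t}\in[2^{nR_t}]$. For $i\notin[B]$, $w_i$ is a known constant. We use $B+K$ blocks of length $n$, each divided into sub-blocks of lengths $\lambda_tn$. When describing mode $t$, we number the relays by their position in $\sigma_t$ and put $X_0=X$.

*Code Generation:*

(i) In sub-block $t$ of block $i$, give layer $k\in\{0,\dots,K\}$ the label
$$\mu_k=(w_1,\dots,w_{i-K};\ w_{i-K+1,t},\dots,w_{i-k,t}).$$
It determines the labels of all higher layers.

(ii) For $k=K,\dots,0$ and each value of $\mu_k$, draw a codeword $\underline x_k(\mu_k)$ symbol by symbol from $p_t(x_k|x_{k+1},\dots,x_K)$, given the codewords of the higher layers. Use independent codebooks in different blocks and sub-blocks.

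*Encoding Part:* The node in position $k$ sends $\underline x_k(\mu_k)$. We maintain the following property: at the start of block $i$, the relay in position $k$ of mode $t$ knows $w_{j,t}$ for all $j\le i-k$. In particular, every relay knows $w_1,\dots,w_{i-K}$ and all of its own labels. Until the first error the relays send the intended codewords, so it suffices to bound the error events in the system where they always do so.

*Decoding Part:*

(i) At the end of block $i$, the relay in position $k$ of mode $t$ decodes $w_{i',t}$, where $i'=i-k+1$. For $j=0,\dots,k-1$, consider sub-block $t$ of block $i'+j$. The relay knows the labels of the layers above $j$, and it knows the label of layer $j$ except for $w_{i',t}$. It tests whether $(\underline x_j,\dots,\underline x_K,\underline z_k)$ is jointly typical there.

The true value passes all $k$ tests with probability tending to one. By the joint typicality lemma [18] and the independence of the codebooks, a wrong value passes with probability at most $2^{-n(\lambda_tJ-\zeta)}$. Here $\zeta>0$ is arbitrarily small and
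$$J=\sum_{j=0}^{k-1}I_t(X_j;Z_k|X_{j+1},\dots,X_K)=I_t(X;Z_k|X_k,\dots,X_K)\ge r_t .$$
So the step succeeds, and the property above is maintained.

(ii) Destination $b$ looks for the unique message whose source and relay-$b$ codewords are jointly typical with its output in all sub-blocks. Suppose that a wrong message first differs from the true one in $w_i$. In the $B-i+1$ blocks $i+K,\dots,B+K$, all its labels differ from the true ones. Its codewords in those blocks are therefore independent of the outputs. There are at most $2^{nR(B-i+1)}$ such messages, so one of them passes with probability at most
$$2^{-n(B-i+1)\left(\sum_t\lambda_tI_t(X,X_b;Y_b)-R-\zeta\right)}\to0 .$$

Fix a codebook for which the average probability of any relay or destination error is small, and discard the worse half of the messages. The resulting codes are of DF type, and their rate tends to $RB/(B+K)$. Letting $B\to\infty$ completes the proof. ∎

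## IV. Proofs of Theorems 2.2, 2.3(a) and 2.5

### A. Proof of the Upper Bound for DF Codes

For $\epsilon=0$, the following lemma is the known tensorization of the less noisy order.

**Lemma 1.** Suppose that two channels satisfy $I(U;V')\le I(U;V)+\epsilon I(U;A)$ for all $U-A-(V,V')$. Then $m$ independent uses of them satisfy
$$I(U;V'^m)\le I(U;V^m)+m\epsilon I(U;A^m)$$
for all $U-A^m-(V^m,V'^m)$.

*Proof.* Let $G_j=(V_1,\dots,V_{j-1},V'_{j+1},\dots,V'_m)$. Given $G_j$, the chain $U-A_j-(V_j,V_j')$ holds with the same channels. Hence
$$I(U;G_j,V'_j)-I(U;G_j,V_j)\le\epsilon I(U;A_j|G_j)\le\epsilon I(U;A^m).$$
The left sides telescope when summed over $j$. ∎

Consider a reliable sequence of DF type and rate $R$, with $W$ uniform. Define an *ideal system* whose channel inputs are $\bar X^n=(\varphi(W),g_1(W),\dots,g_K(W))$, and run it with the same channel noise as the real system. Whenever the real relay $b$ sends $g_b(W)$, the outputs of branch $b$ agree in the two systems.

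In the ideal system, therefore, $\psi_b$ recovers $W$ and the functions $f_{b,i}$ predict all the symbols $X_{b,i}$, with probability tending to one. We work in this system from now on. Fano's inequality gives
$$H(W|Y_b^n)=o(n),\qquad \max_iH(X_{b,i}|Z_b^{i-1})=o(1).$$
By degradedness,
$$H(W|Z_b^n)\le H(X_b^n|Z_b^n)+H(W|X_b^n,Z_b^n)\le o(n)+H(W|Y_b^n)=o(n).$$

Pass $\bar X^n$ through the channel $\hat Z_T$. Since $\bar X^n$ is a function of $W$, Lemma 1 applies with $\epsilon=0$ and with $U$ any function of $W$. Taking $U=W$, and then $U=X_{b,i}$ for each $b\in T$, we obtain
$$H(W|\hat Z_T^n)=o(n),\qquad\max_iH(X_{T,i}|\hat Z_T^{i-1})=o(1).$$
The second conclusion is where the DF property is essential. It follows that
$$\begin{aligned}
nR&\le\sum_{i=1}^nI(W;\hat Z_{T,i}|\hat Z_T^{i-1})+o(n)\\
&\le\sum_{i=1}^n\Big[H(X_{T,i}|\hat Z_T^{i-1})+I(W;\hat Z_{T,i}|\hat Z_T^{i-1},X_{T,i})\Big]+o(n)\\
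&\le\sum_{i=1}^nI(\bar X_i;\hat Z_{T,i}|X_{T,i})+o(n).
\end{aligned}$$
Also $nR\le\sum_iI(X_i,X_{b,i};Y_{b,i})+o(n)$, where $X_i$ is the source input at time $i$. All these terms are concave and continuous in the law of $\bar X_i$. Averaging that law over $i$ and passing to a convergent subsequence proves Theorem 2.2. ∎

### B. Proof of Theorem 2.3(a)

We first apply the cut-set argument to an arbitrary reliable code. The sequence $X_b^n$ is a function of $Z_b^n$, so degradedness gives the chain $W-Z_b^n-Y_b^n$. For every nonempty $T$,
$$nR\le I(W;Z_T^n)+o(n)\le\sum_iI(X_i;Z_{T,i}|X_{T,i})+o(n),$$
because $X_{T,i}$ is a function of $Z_T^{i-1}$. The destination bound is as above. Hence there is a distribution $p(\bar x)$ such that
$$C\le I(X;Z_T|X_T)\ \text{ for all }T\ne\emptyset,\qquad C\le I(X,X_b;Y_b)\ \text{ for all }b.\tag{2}$$
Conditional independence of the branches gives
$$C\le\sum_{b\in T}I(X;Z_b|X_T).\tag{3}$$

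We apply Theorem 2.1 with $K+1$ modes.

(i) Mode 0 has weight $1/2$ and distribution $p$. Choose its order greedily: if $T$ is the set of relays not yet placed, place next a relay $b\in T$ that maximizes $I(X;Z_b|X_T)$. By (3), $r_0\ge C/K$. By (2), every destination term is at least $C$.

(ii) Mode $b\in[K]$ has weight $1/(2K)$. It uses the marginal $p(x,x_b)$, keeps the other relay inputs constant, and places relay $b$ first. The term for relay $b$ is $I(X;Z_b|X_b)\ge C$. The term for any other relay $c$ is $I(X;Z_c)$. Without self-interference, this is at least the value of $I(X;Z_c|X_c)$ under $p$. So $r_b\ge C$. The term for destination $b$ is also at least $C$.

Both entries of the minimum in Theorem 2.1 are at least $C/2+C/(2K)$. ∎

**Remark 1.** Inequality (2) holds for any coupling of the links $P(z_b|x)$. If these links form a stochastically degraded chain, couple them so that $X-Z_1-\dots-Z_K$ is Markov. Then (2) and (1) give $C=C_{\rm DF}$, as for degraded networks in [5], [6]. Theorem 2.3(b) shows that the worst possible loss already appears when this chain is only less noisy.

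### C. Proof of Theorem 2.5

The region of [1] has auxiliary variables $V_0,U_0,\dots,U_4$. For $b=1,2$, its constraints include
$$R_0+R_b\le I_b-I(U_0,U_b;X_{3-b}|X_b,V_0),\tag{4}$$
where
$$I_b=\min\big\{I(U_0,U_b;Z_b|V_0,X_b)+I(U_{b+2};Y_b|U_0,V_0,X_b,U_b),\ I(U_0,V_0,U_b,U_{b+2},X_b;Y_b)\big\}.$$

Choose $V_0=(X_1,X_2)$, $U_0=U_1=U_2=X$, and $U_3,U_4$ constant. All subtracted terms in the region vanish, so it contains the common rate
$$\min_b\min\{I(X;Z_b|X_1,X_2),\,I(X,X_b;Y_b)\}.$$
Let $p_b$ achieve $C_b$ with the other relay input constant. Under $(p_1+p_2)/2$, concavity shows that this rate is at least $\min_bC_b/2\ge C/2$.

For the example, let $X=(A,A')\in[q]^2$ and $X_1,X_2\in[q]$. Put $Z_1=X$, $Z_2=A$ and $Y_2=X_2$. Let $Y_1=X_1$ if $X_1=A$, and let $Y_1$ be an erasure otherwise. In (1), take $A,A',X_2$ independent and uniform, and $X_1=A$. This gives $C_{\rm DF}\ge\log q$, while clearly $C\le\log q$.

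For any choice of auxiliaries, put $\alpha=\Pr\{X_1=A\}$. Constraint (4) with $b=1$ gives $R_0\le H(Y_1)\le1+\alpha\log q$. Since $Y_2=X_2$, the constraint with $b=2$ gives
$$\begin{aligned}R_0&\le I(U_0,U_2;A|V_0,X_2)-I(U_0,U_2;X_1|V_0,X_2)\\&\le H(A|X_1)\le1+(1-\alpha)\log q .\end{aligned}$$
Adding the two bounds completes the proof. ∎

## V. Proofs of Theorems 2.3(b) and 2.4

### A. Nearly Equivalent Hash Channels

Fix $K$ and an integer $d\ge5$. For an integer $q$, put
$$N=q^d,\qquad D=N^5,\qquad\Lambda=\lceil\log q\rceil,\qquad\eta=\frac1{Kd^3},\qquad\epsilon=\frac\eta d .$$
Given maps $h_{b,\nu}:[N]\to[q]$ for $b\in[K]$ and $\nu\in[D]$, let $V_b$ be the channel that sends $A\in[N]$ to $(\nu,h_{b,\nu}(A))$, with $\nu$ uniform on $[D]$.

**Lemma 2.** For all large $q$, the maps can be chosen so that:

(a) for any $d$ distinct pairs $(b,\nu)$ and any prescribed values of the corresponding maps, at most $\Lambda$ points of $[N]$ take all these values;

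(b) $I(U;V_c)\le I(U;V_b)+\epsilon I(U;A)$ for all $b,c$ and all $U-A-(V_b,V_c)$.

*Proof.* Choose all values $h_{b,\nu}(a)$ independently and uniformly. We show that each property holds with probability tending to one as $q\to\infty$.

Property (a) fails with probability at most
$$(KDq)^d\binom N\Lambda N^{-\Lambda}\le\frac{(KDq)^d}{\Lambda!}.$$
The numerator is polynomial in $q$, while $\Lambda!$ grows faster than any power of $q$.

For (b) we use the concavity and $\chi^2$ criteria for the less noisy order [12], [13], in a form derived below. For a strictly positive distribution $Q$ on $[N]$ and a map $h$, define the $N\times N$ matrices
$$\Pi_h^Q(a,a')=\mathbf 1\{h(a)=h(a')\}\frac{\sqrt{Q(a)Q(a')}}{Q(h^{-1}(h(a)))},\qquad M_b^Q=\frac1D\sum_{\nu=1}^D\Pi^Q_{h_{b,\nu}} .$$
Their entries lie in $[0,1]$. We claim that, with probability tending to one,
$$|M_b^Q(a,a')-M_c^Q(a,a')|\le\epsilon/N\qquad\text{for all }Q,b,c,a,a'.\tag{5}$$

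To handle all $Q$ at once, put $\rho(a,a')=\min\{1,\sqrt{Q(a)/Q(a')}\}$ and $\gamma=\epsilon/(16N^2)$. Place two distributions in the same class if they order $[N]$ in the same way, with ties broken by index, and have the same values of $\lfloor\rho(a,a')/\gamma\rfloor$ for all pairs. There are at most
$$N!\,(1+1/\gamma)^{N^2}=e^{O(N^2\ln N)}$$
classes. If $a,a'$ lie in a fiber $E$ of $h$ whose most probable element is $a^*$, then
$$\Pi^Q_h(a,a')=\frac{\rho(a,a^*)\rho(a',a^*)}{\sum_{a''\in E}\rho(a'',a^*)^2}.$$
The element $a^*$ is the same throughout a class. The numerator lies in $[0,1]$ and varies by at most $2\gamma$ within a class. The denominator is at least 1 and varies by at most $2N\gamma$. So each entry varies by at most $4N\gamma=\epsilon/(4N)$, for every $h$.

Fix one representative $Q$ of each class. Each entry of $M_b^Q$ is an average of $D$ independent variables in $[0,1]$, and its mean does not depend on $b$. By Hoeffding's inequality, it deviates from this mean by more than $\epsilon/(4N)$ with probability at most $2e^{-\epsilon^2N^3/8}$. A union bound over representatives, entries and $b$, followed by the triangle inequality, proves (5).

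Now regard
$$F(Q)=\epsilon H(A)+I(A;V_b)-I(A;V_c)$$
as a function of the law $Q$ of $A$. Note that $I(A;V_b)=D^{-1}\sum_\nu H(h_{b,\nu}(A))$. Take a direction $\xi$ with $\sum_a\xi(a)=0$, and put $v(a)=\xi(a)/\sqrt{Q(a)}$. The second derivative of $H(h(A))$ in this direction is
$$-(\log e)\sum_{E}\frac{\xi(E)^2}{Q(E)}=-(\log e)\,v^{\mathsf T}\Pi_h^Qv,$$
where $E$ ranges over the nonempty fibers of $h$. The second derivative of $F$ is thus
$$-(\log e)\big[\epsilon\|v\|^2+v^{\mathsf T}(M_b^Q-M_c^Q)v\big].$$
By (5), $M_b^Q-M_c^Q$ has operator norm at most $\epsilon$. Hence $F$ is concave in the interior of the simplex, and by continuity on all of it. Finally,
$$\epsilon I(U;A)+I(U;V_b)-I(U;V_c)=F(P_A)-\mathbb EF(P_{A|U})\ge0 .\qquad∎$$

### B. The Two Channels

Fix maps as in Lemma 2. The source input is $X=(A_0,\dots,A_{d-1})\in[N]^d$, and we call $A_j$ *stage* $j$. Let $\mathbf V_b$ be the result of applying $V_b$ independently to every stage.

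A *sample* is a pair $(\nu,y)\in[D]\times[q]$. A *token* lists, for each $j=1,\dots,d-1$, exactly $j$ samples with distinct indices $\nu$. It is *valid* for branch $b$ and input $X$ if every sample $(\nu,y)$ listed for stage $j$ satisfies $h_{b,\nu}(A_j)=y$.

Put $\eta_b=(K-b+1)\eta$, so that $\eta_1=d^{-3}$. The relay input $X_b$ consists of a token and a *payload* in $[L_b]$, where $L_b=\lceil N^{1/\eta_b}\rceil$. Let $S\subseteq[K]$ be the set of branches whose tokens are valid. It is a function of $\bar X$.

**Channel I.** Independently of the inputs, link $b$ takes one of three states, with disjoint output alphabets:
$$Z_b=\begin{cases}X&\text{with probability }\eta_b&\text{(reveal)},\\ \mathbf V_b&\text{with probability }1-\eta_1&\text{(sample)},\\ \perp&\text{with probability }\eta_1-\eta_b&\text{(erase)}.\end{cases}$$
The output $Y_b$ equals the payload if $Z_b$ reveals an input for which the token is valid. Otherwise $Y_b=\perp$.

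**Channel II.** This is the same channel, except that $Z_b=\perp$ whenever $b\notin S$.

In both channels $Y_b$ is a function of $(X_b,Z_b)$, so the branches are degraded. Channel I has no self-interference. Its links satisfy $Z_1\succeq\dots\succeq Z_K$, because for $b<c$ Lemmas 1 and 2 give
$$\begin{aligned}I(U;Z_b)-I(U;Z_c)&=(\eta_b-\eta_c)I(U;X)+(1-\eta_1)\big[I(U;\mathbf V_b)-I(U;\mathbf V_c)\big]\\&\ge(\eta-d\epsilon)I(U;X)=0 .\end{aligned}$$

In both channels, every input distribution satisfies
$$I(X,X_b;Y_b)\le H(Y_b)\le1+\eta_b\Pr\{b\in S\}\log L_b\le2+\Pr\{b\in S\}\log N.\tag{6}$$
In particular, $C_b\le2+\log N$.

### C. Forwarding Noisy Observations

**Lemma 3.** For all large $q$, both channels have $C\ge(1-4/d)\log(N/\Lambda)$.

*Proof.* Group the channel uses into frames of $\ell=m+d-1$ slots, where $m=d^2$. A frame carries packets $a_1,\dots,a_m\in[N]$. Put $a_k=1$ for $k\notin[m]$.

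*Encoding Part:* In slot $i$, the source sends $A_j=a_{i-j}$ for all $j$. Each packet thus passes through stages $0,\dots,d-1$ in consecutive slots. When a packet is at stage $j$, the relay lists the $j$ samples of it that it received in the preceding $j$ slots. For the known dummy packets it computes valid samples itself. If the samples it needs are missing or have repeated indices, it sends a fixed token.

Call a frame *good* for branch $b$ if every slot is in the sample state and each of the $m$ packets draws $d$ distinct indices. This event depends only on the channel randomness. For large $q$, its complement has probability
$$\theta\le\ell d^{-3}+md^2/D\le3/d .$$

By induction on the slots, the token is valid up to and including the first slot in which one of these conditions fails. This holds in both channels, and it has two consequences.

(i) In a good frame, the relay confines each packet to at most $\Lambda$ values, by Lemma 2(a).

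(ii) A payload is delivered whenever the slot is in the reveal state and no condition has failed earlier in the frame. This event also depends only on the channel randomness. It has probability at least $(1-\theta)\eta_b$ in each slot.

*Code Generation:* Use blocks of $n$ frames and $2^{n\ell R}$ messages per block. For each message, draw the packets uniformly and independently. Independently, draw a uniform payload sequence for each relay and each message. In each block, the relay sends the payload sequence of the message it decoded in the preceding block. Payloads do not affect $Z_b$ or the tokens.

*Decoding Part:* The relay chooses the unique source codeword consistent with its samples. The destination chooses the unique payload sequence consistent with its unerased outputs. The transmitted sequences are always consistent.

The channel randomness is independent across frames. With probability tending to one, a block therefore has at least $n(1-\theta-o(1))$ good frames and at least $n\ell\eta_b(1-\theta-o(1))$ deliveries. On this event, a wrong source codeword is consistent with probability at most $(\Lambda/N)^{nm(1-\theta-o(1))}$. A wrong payload sequence is consistent with probability at most
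$$L_b^{-n\ell\eta_b(1-\theta-o(1))}\le N^{-n\ell(1-\theta-o(1))}.$$
All decoders succeed if $R<(1-\theta)(m/\ell)\log(N/\Lambda)$. Since $m/\ell\ge1-1/d$, the lemma follows on using many blocks and expurgating. ∎

### D. Evaluation of the DF Upper Bound

Let $Z^\circ$ denote the output of link 1 of Channel I. Fix any input distribution and any $T\subseteq[K]$. Condition on $X_T$ and on $S=s$, and put $k=|s\cap T|$.

The valid tokens in $T$ give the values of $kj$ maps at $A_j$, with distinct pairs $(b,\nu)$. If $kj\ge d$, Lemma 2(a) confines $A_j$ to $\Lambda$ values, so a new sample of it carries at most $\log\Lambda$ bits. A sample of any other stage carries at most $\log q$ bits. There are $\lceil d/\max(k,1)\rceil$ stages of this second kind. The reveal state contributes at most $\eta_1d\log N=d^{-2}\log N$. Therefore
$$I(X;Z^\circ|X_T,S=s)\le\frac{\log N}{\max(k,1)}+\frac2d\log N+d\log\Lambda .\tag{7}$$

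Revealing $S$ costs at most $H(S)\le K$ bits. Put
$$\Delta=\frac2d\log N+d\log\Lambda+K .$$
In what follows, "the limit" means $q\to\infty$ followed by $d\to\infty$. In the limit, $\Delta/\log N\to0$. By Lemma 3 and (6), $C/\log N\to1$ and $C_b/\log N\to1$ for both channels. This proves the claim $C\ge(1-\delta)\max_bC_b$ in both theorems.

*Proof of Theorem 2.3(b).* Apply Corollary 1 to Channel I. For a maximizing distribution, (7) with $T=[K]$ gives
$$C_{\rm DF}\le\mathbb E\Big[\frac1{\max(|S|,1)}\Big]\log N+\Delta .$$
Averaging (6) over $b$ gives
$$C_{\rm DF}\le\frac{\mathbb E|S|}K\log N+2 .$$
For every integer $0\le k\le K$,
$$\frac1{\max(k,1)}+\frac kK\le1+\frac1K .$$
This is clear for $k=0$, and follows from convexity on $[1,K]$ otherwise. Adding the two bounds yields
$$C_{\rm DF}\le\frac{K+1}{2K}\log N+\frac\Delta2+1 .$$
Passing to the limit proves the theorem. ∎

*Proof of Theorem 2.4.* Consider Channel II. For nonempty $T$, define
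$$\hat Z_T=\begin{cases}(S,Z^\circ)&\text{if }S\cap T\ne\emptyset,\\(S,\perp)&\text{otherwise.}\end{cases}$$
Let $b\in T$ and condition on $S=s$. If $b\notin s$, then $Z_b$ is constant. If $b\in s$, then $Z_b$ is link $b$ of Channel I, and $\hat Z_T$ contains the less noisy link 1. Hence, for $U-\bar X-(Z_b,\hat Z_T)$,
$$I(U;Z_b)\le I(U;S)+I(U;Z_b|S)\le I(U;S)+I(U;\hat Z_T|S)=I(U;\hat Z_T).$$
Theorem 2.2 therefore applies to all nonempty $T$ at once. By (7), a single distribution of $S$ satisfies
$$C_{\rm DF}\le\mathbb E\,\phi(|S\cap T|)\log N+\Delta\qquad\text{for all }T\ne\emptyset,\tag{8}$$
where $\phi(0)=0$ and $\phi(k)=1/k$ for $k\ge1$.

No distribution of $S$ makes the right side large for all sizes of $T$. A similar conflict between scales underlies lower bounds for radio broadcast [17]. To quantify it, let $T_t$ consist of the first $t$ elements of a uniformly random ordering of $[K]$. Fix $s$ and $k\ge1$. Given $|s\cap T_t|=k$, the $t$-th element belongs to $s$ with probability $k/t$. Thus
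$$\sum_{t=1}^K\frac kt\Pr\{|s\cap T_t|=k\}=\sum_{t=1}^K\Pr\{\text{the }k\text{-th member of }s\text{ appears in position }t\}\le1 .$$
It follows that
$$\sum_{t=1}^K\frac1t\,\mathbb E\,\phi(|s\cap T_t|)\le\sum_{k\ge1}\frac1{k^2}=\frac{\pi^2}6 .$$
Apply (8) to $T_t$, average over the ordering, and sum with weights $1/t$. With $\kappa=\sum_{t=1}^K1/t$, we obtain
$$C_{\rm DF}\le\frac{\pi^2}{6\kappa}\log N+\Delta .$$
Since $\kappa>\ln K$, passing to the limit proves the theorem. ∎

## VI. Summary and Discussions

Physical degradedness of every branch does not make DF optimal when one source must serve several relay channels with a common message. Without self-interference, the worst-case ratio $C_{\rm DF}/C$ is exactly $(K+1)/(2K)$. For two such branches, the region of [1] guarantees one half of capacity and the best DF codes guarantee three quarters. The remaining quarter can require relay transmissions that depend on the channel noise, even though each relay eventually decodes the whole message.

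With self-interference, Theorem 2.4 shows that the ratio can be $O(1/\log K)$. Serving the branches one at a time gives $C_{\rm DF}\ge C/K$, and we do not know the true order between these two bounds. The capacity itself remains open for links that are less noisy ordered but not stochastically degraded.
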